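\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\u{{\bf u}}
\def\v{{\bf v}}
\def\w{{\bf w}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\0{{\bf 0}}
\def\EB{{\mathbb E}}
\def\RB{{\mathbb R}}

\title{A Short Convergence Proof for Quantized Epoch-SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantized Epoch-SGD~(QESGD), due to Zhao, Gao and Li, saves communication by rounding the change in the parameter within each epoch to a few bits. Its convergence theorem was derived from two lemmas: one computes the rounding variance, and the other places the minimizer in the range of the quantizer. In this paper, we give a short proof that uses neither. Rounding and clipping are covered by one algebraic identity, and the theorem follows from one recursion, with the original constants, for every learning rate, epoch length and number of bits. The proof also closes a gap, because the minimizer can lie outside the range. It needs a gradient bound only along the iterates, and it gives the $\mathcal{O}(1/t)$ rate without assuming any gradient bound.
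\end{abstract}

\section{Introduction}
Training a model on $n$ instances with differentiable losses $f_1,\ldots,f_n$ leads to the problem
\begin{align}\label{eq:obj}
  \min_{\w\in\RB^d} F(\w) := \frac1n\sum_{i=1}^n f_i(\w).
\end{align}
Stochastic gradient descent~(SGD) solves~(\ref{eq:obj}) by repeatedly stepping against the gradient of a random $f_i$. Its classical analysis sums the changes in the squared distance to a fixed comparison point~\citep{zinkevich}. We use this scheme too.

To save memory or communication, the iterates can be rounded at random to a grid. \citet{golovin} bound the regret of the resulting method, and \citet{li} bound its error on convex and strongly convex objectives. More recently, \citet{kim} study its hitting times on quadratics with exact gradients. A fixed grid limits the accuracy, so \citet{desa} move and rescale the grid in every epoch, a technique called bit centering. \citet{zhao} combine bit centering with Epoch-SGD~\citep{hazan} to obtain QESGD. Their main theorem bounds the error after an epoch in terms of the error before it.

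The only proof of that theorem known to us is the original one. It adapts from \citet{desa} a lemma that treats clipped inputs separately and, for the other inputs, computes the rounding variance and maximizes it. A second lemma asserts that the minimizer is in the range of the quantizer, so that the first can be applied. This second lemma is off by one grid cell (Section~\ref{sec:motivation}).

In this paper, we prove the theorem without computing a variance and without requiring the minimizer to be in range. For a given input, all possible outputs of the quantizer are exactly half a cell away from one point. This gives the rounding estimate at once, even for comparison points half a cell out of range. We then compare with the minimizer pulled slightly towards the start of the epoch, a device borrowed from bandit optimization~\citep{flaxman}. Strong convexity pays for this move, so no constant changes.

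\section{Preliminary}
We write $\|\cdot\|$ for the Euclidean norm and $\w^*$ for the minimizer of $F$. Subtracting a constant, we suppose that $F(\w^*)=0$.

\begin{assumption}\label{ass:F}
$F$ is $\mu$-strongly convex and $L$-smooth with $0<\mu\le L$, so that for all $\w,\w'$,
\begin{align}\label{eq:sandwich}
  \frac{\mu}{2}\|\w'-\w\|^2 \le F(\w')-F(\w)-\nabla F(\w)^T(\w'-\w) \le \frac{L}{2}\|\w'-\w\|^2.
\end{align}
\end{assumption}

\begin{assumption}\label{ass:G}
In the epoch $t$ under study, the gradients sampled by Algorithm~\ref{alg:qesgd} satisfy $\EB\|\nabla f_{i_{t,k}}(\u_{t,k})\|^2\le G^2$ for $0\le k<K_t$.
\end{assumption}

\citet{zhao} assume more: every $f_i$ is smooth and strongly convex, and the second moment bound holds at every point of $\RB^d$. (We take strong convexity in its usual sense, which is the one their proof uses.) In fact a global gradient bound contradicts strong convexity~\citep{nguyen}, so their theorem, read literally, holds vacuously. We make no use of this. Assumption~\ref{ass:G} always holds for some finite $G$, since the iterates of an epoch take finitely many values.

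We will need the textbook inequalities
\begin{align}\label{eq:chain}
  \mu^2\|\w-\w^*\|^2 \le 2\mu F(\w) \le \|\nabla F(\w)\|^2 \le 2LF(\w) \le L^2\|\w-\w^*\|^2.
\end{align}
The outer two are~(\ref{eq:sandwich}) with base point $\w^*$. The inner two follow by minimizing over $\w'$ the two bounds on $F(\w')$ given by~(\ref{eq:sandwich}).

\subsection{Quantization}
Given $\delta>0$ and an integer $b\ge1$, the grid consists of the multiples of $\delta$ in the \emph{range} $[-2^{b-1}\delta,\,(2^{b-1}-1)\delta]$. A \emph{cell} is the closed interval between two consecutive grid points. If $v$ lies in a cell, then $Q_{\delta,b}(v)$ is a random endpoint of that cell, with $\EB Q_{\delta,b}(v)=v$. Otherwise $v$ is clipped to the nearer end of the range. Vectors are quantized coordinatewise. We also put $Q_{0,b}=0$, in which case the next lemma is trivial.

\begin{lemma}\label{lem:round}
If $\|\y\|_\infty\le(2^{b-1}-\frac12)\delta$, then for every $\v\in\RB^d$,
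\begin{align*}
  \EB\|Q_{\delta,b}(\v)-\y\|^2 \le \|\v-\y\|^2+\frac{d\delta^2}{4}.
\end{align*}
\end{lemma}
\begin{proof}
It suffices to treat one coordinate. Let $q=Q_{\delta,b}(v)$. Let $c$ be the midpoint of a cell containing $v$ or, if $v$ is clipped, the point $\delta/2$ beyond the end at which it is clipped. Then
\begin{align*}
  (q-y)^2-(v-y)^2=(q-c)^2-(v-c)^2-2(v-q)(c-y).
\end{align*}
Here $(q-c)^2$ always equals $\delta^2/4$. Also $\EB(v-q)(c-y)\ge0$: in range $\EB q=v$, above it $v>q$ and $c\ge y$, and below it $v<q$ and $c\le y$.
\end{proof}

Measuring from the midpoint is the usual way to prove Popoviciu's variance inequality. Here the same choice also handles clipping and yields the extra half cell.

\subsection{Epoch SGD and Motivation}\label{sec:motivation}
In epoch $t$, Epoch-SGD takes $K_t$ steps from $\w_t$ with a constant learning rate $\eta_t$ and averages the iterates. With bit centering, only the offset from $\w_t$ is quantized. \citet{zhao} use $b_t$ bits and the scale
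\begin{align}\label{eq:delta}
  \delta_t=\frac{\|\nabla F(\w_t)\|}{\mu2^{b_t-1}}.
\end{align}
By~(\ref{eq:chain}), $\|\w^*-\w_t\|\le2^{b_t-1}\delta_t$. However, the range stops at $(2^{b_t-1}-1)\delta_t$.

The missing cell matters. Take $n=d=\mu=L=1$, $F(w)=\frac12(w-1)^2$, $w_t=0$ and $\eta_t=\frac12$. Then $\delta_t=2^{1-b_t}$, and the offsets $1-2^{-k}$ climb the grid until they reach its top, $1-\delta_t$. The next step gives $1-\delta_t/2$, which is clipped back to $1-\delta_t$. This raises the squared distance to the minimizer by $3\delta_t^2/4$, whereas the original proof allows only $\delta_t^2/4$.

\citet{desa} do not meet this problem because they divide by $2^{b_t-1}-1$. Doing so here would change the algorithm, enlarge the bound and exclude $b_t=1$. We keep~(\ref{eq:delta}) and multiply the optimal offset by $1-2^{-b_t}$, which is exactly enough for Lemma~\ref{lem:round} to apply.

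\section{QESGD}
Algorithm~\ref{alg:qesgd} recalls the method of \citet{zhao}. The point $\w_0$, the rates $\eta_t>0$ and the integers $K_t,b_t\ge1$ are fixed in advance. Each sample and each rounding uses fresh randomness.

\begin{algorithm}[ht]
\caption{QESGD~\citep{zhao}}\label{alg:qesgd}
\begin{algorithmic}
\FOR{$t=0,1,2,\ldots$}
\STATE $\hat\z_{t,0}=\z_{t,0}=\0$;
\FOR{$k=0,\ldots,K_t-1$}
\STATE Put $\u_{t,k}=\w_t+\z_{t,k}$ and draw $i_{t,k}$ uniformly from $\{1,\ldots,n\}$;
\STATE $\hat\z_{t,k+1}=\z_{t,k}-\eta_t\nabla f_{i_{t,k}}(\u_{t,k})$;
\STATE $\z_{t,k+1}=Q_{\delta_t,b_t}(\hat\z_{t,k+1})$;
\ENDFOR
\STATE $\w_{t+1}=\frac1{K_t}\sum_{k=0}^{K_t-1}\u_{t,k}$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}
We now prove the main theorem of \citet{zhao} under our weaker assumptions.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:F} and~\ref{ass:G} hold, $\delta_t$ is given by~(\ref{eq:delta}), and $\kappa=L/\mu$. Then
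\begin{align*}
  \EB[F(\w_{t+1})-F(\w^*)] \le \Big(\frac{1}{\mu\eta_tK_t}+\frac{\kappa d}{\mu\eta_t2^{2b_t}}\Big)\EB[F(\w_t)-F(\w^*)]+\frac{\eta_tG^2}{2}.
\end{align*}
\end{theorem}
\begin{proof}
We omit the index $t$ except on $\w$. By convexity, it is enough to bound the average of $\EB F(\u_k)$ over $0\le k<K$. If $\mu\eta\ge1$, then~(\ref{eq:chain}) and Jensen's inequality already give $\EB F(\u_k)\le G^2/(2\mu)\le\eta G^2/2$. So let $\mu\eta<1$, and put
\begin{align*}
  \y=(1-2^{-b})(\w^*-\w_t),\qquad a_k=\EB\|\hat\z_k-\y\|^2,\qquad \varepsilon=\kappa2^{-2b}\,\EB F(\w_t).
\end{align*}
Since $\w_t+\y-\w^*=2^{-b}(\w_t-\w^*)$, we read off from~(\ref{eq:chain}) and~(\ref{eq:delta}) that
\begin{align*}
  \|\y\|\le(2^{b-1}-\tfrac12)\delta,\qquad \EB\delta^2/4\le2\varepsilon/\mu,\qquad \EB F(\w_t+\y)\le\varepsilon.
\end{align*}
Expand the square, then use strong convexity, and then Lemma~\ref{lem:round} conditionally on $\w_t$ and $\hat\z_k$:
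\begin{align}
  a_{k+1}
  &\le \EB\|\z_k-\y\|^2-2\eta\,\EB[\nabla F(\u_k)^T(\z_k-\y)]+\eta^2G^2 \nonumber\\
  &\le (1-\mu\eta)\,\EB\|\z_k-\y\|^2+2\eta\varepsilon-2\eta\,\EB F(\u_k)+\eta^2G^2 \nonumber\\
  &\le (1-\mu\eta)(a_k+2d\varepsilon/\mu)+2\eta\varepsilon-2\eta\,\EB F(\u_k)+\eta^2G^2 \nonumber\\
  &\le a_k+2d\varepsilon/\mu-2\eta\,\EB F(\u_k)+\eta^2G^2. \label{eq:rec}
\end{align}
The last line uses $a_k\ge0$ and $d\ge1$. Summing over $k$ gives
\begin{align*}
  \frac1K\sum_{k=0}^{K-1}\EB F(\u_k)\le\frac{a_0}{2\eta K}+\frac{d\varepsilon}{\mu\eta}+\frac{\eta G^2}{2},
\end{align*}
and $a_0=\EB\|\y\|^2\le2\,\EB F(\w_t)/\mu$ by~(\ref{eq:chain}).
\end{proof}

Two steps above have no counterpart in the original proof: shrinking the comparison point, and the line for $\mu\eta\ge1$. Both are there only for the case that the original proof misses. If $\w^*-\w_t$ is known to satisfy the hypothesis of Lemma~\ref{lem:round}, we may take it as $\y$. Plain convexity and the lemma then lead from the first line of~(\ref{eq:rec}) straight to the last, for every $\eta$.

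Next we recover the convergence rate. Since Theorem~\ref{thm:main} allows a different $G$ in each epoch, no gradient bound has to be assumed.

\begin{corollary}
Suppose that Assumption~\ref{ass:F} holds and every $\nabla f_i$ is $L$-Lipschitz. Choose $\delta_t$ by~(\ref{eq:delta}), $\eta_t=\mathcal{O}(1/t)$, $K_t\ge3/(\mu\eta_t)$ and $b_t\ge\log_2\sqrt{\kappa dK_t}$. Then $\EB[F(\w_t)-F(\w^*)]=\mathcal{O}(1/t)$.
\end{corollary}
\begin{proof}
Let $\Delta_t=\EB F(\w_t)$ and $\sigma^2=\frac1n\sum_i\|\nabla f_i(\w^*)\|^2$. As $\z_{t,k}$ is on the grid, $\|\z_{t,k}\|\le\sqrt d\,2^{b_t-1}\delta_t\le\kappa\sqrt d\,\|\w_t-\w^*\|$. Hence, with $C=2\kappa L(1+\kappa\sqrt d)^2$,
\begin{align*}
  \EB\|\nabla f_{i_{t,k}}(\u_{t,k})\|^2\le2\sigma^2+2L^2\,\EB\|\u_{t,k}-\w^*\|^2\le2\sigma^2+2C\Delta_t.
\end{align*}
With this value of $G^2$, Theorem~\ref{thm:main} gives $\Delta_{t+1}\le(\frac23+C\eta_t)\Delta_t+\sigma^2\eta_t$. So there is a constant $M$ such that $(t+1)\Delta_{t+1}\le\frac34t\Delta_t+M$ for all large $t$, and $t\Delta_t$ is bounded.
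\end{proof}

The corresponding corollary of \citet{zhao} prints $K_t=1/(3\mu\eta_t)$. The value that produces its stated factor $2/3$ is $K_t=3/(\mu\eta_t)$, as above.

\section{Conclusion}
The convergence theorem of QESGD follows from one identity for the quantizer and the classical SGD recursion. The rounding variance need not be computed, and the minimizer need not be in range. The bound of \citet{zhao} holds with its original scale and constants, under assumptions that every smooth, strongly convex finite sum satisfies.

\end{document}
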